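\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\sign}{\operatorname{sign}}
\renewcommand{\Re}{\operatorname{Re}}

\title{On the best constants in generalized Cram\'er--Rao inequalities\\ for independent observations of a location parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The generalized $q$-Cram\'er--Rao inequality states that the $L^\alpha$ error of an estimator, multiplied by a root of the generalized Fisher information, is at least one. For a single observation, generalized $q$-Gaussians attain this constant. We study the best constant for $n$ independent, identically distributed observations of a location parameter, over all equivariant estimators and all densities with an absolutely continuous escort. We prove that (i) if $\alpha>1$, $q>1/\alpha$ and $(\alpha,q)\ne(2,1)$, the constant exceeds one by a positive amount that is uniform in $n\geq2$; (ii) in the same range it is bounded in $n$; and (iii) if $q=1$ and $1<\alpha\le2$, it equals $\|Z\|_\alpha\|Z\|_\beta-O(n^{-1/2})$, where $Z$ is a standard Gaussian variable and $\beta$ is conjugate to $\alpha$. The last result comes with an explicit bound for every $n$ and needs no symmetry of the density.
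\end{abstract}

\section{Introduction}

The Gaussian distribution saturates the Cram\'er--Rao inequality for a location parameter, however many independent observations are made. Barankin \cite{Bar} and Vajda \cite{Vaj} extended the inequality to errors measured in $L^\alpha$, with the variance of the score replaced by its moment of conjugate order $\beta$. Bercher \cite{B12} extended it further, to escort distributions of order $q$. For one observation these extensions are sharp. Their extremals are the generalized $q$-Gaussians, as was shown by Boekee \cite{Boe} for $q=1$ and in \cite{B12} in general; a closely related inequality is due to Lutwak, Yang and Zhang \cite{LYZ}.

Samples are more difficult. It is observed in \cite[section 5.2]{B12} that equality for independent observations would require a product of densities to be a deformed exponential, which is expected to be exceptional. That paper therefore turns to a deformed product. Here we keep the ordinary product and ask by how much the constant can be raised. Excluding equality does not answer this question. The density may depend on the sample size, so the bound might be approached without being attained.

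In section \ref{sec:def} we define the best constant $K_n(\alpha,q)$ for equivariant estimation of a location parameter from $n$ observations. In section \ref{sec:gap} we show that, for $q>1/\alpha$ and outside the classical case $(\alpha,q)=(2,1)$, the numbers $K_n(\alpha,q)$ with $n\ge2$ are bounded away from both one and infinity. Thus the inequality can be improved as soon as there are two observations, but only by a bounded factor if it is to hold for all densities.

In section \ref{sec:sharp} we find this factor in the large-sample limit, for $q=1$ and $1<\alpha\le2$. It is the value given by the ordinary Gaussian distribution. The proof rests on a sharp inequality for infinitely divisible laws. We then compare the results with earlier work. Section \ref{sec:rem} gives the order of magnitude of $K_n(\alpha,1)$ for $n\geq\alpha\ge2$, and describes what happens when the density is kept fixed.

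\section{Definitions and main ingredients}\label{sec:def}

\subsection{Samples and escort distributions}

Throughout, $\alpha>1$, $\alpha^{-1}+\beta^{-1}=1$ and $q>0$. We write $\psi(t)=\sign(t)|t|^{\alpha-1}$ and $\one=(1,\dots,1)\in\R^n$.

A probability density $f$ on $\R$ is \emph{admissible} if $M_q[f]=\int f^q$ is finite and its escort $g=f^q/M_q[f]$ is locally absolutely continuous on $\R$. Let
\[
F(x)=\prod_{i=1}^nf(x_i),\qquad G(x)=\prod_{i=1}^ng(x_i).
\]
The sample has density $F(x-\theta\one)$, and $G$ is the escort of $F$. Expectations under $F$ and $G$ are denoted by $E$ and $E_q$. Norms $\|\cdot\|_p$ of functions of the sample refer to $F$.

An estimator $T$ is \emph{equivariant} if $T(x+t\one)=T(x)+t$ for all $x$ and $t$. Its bias and risk do not depend on $\theta$, so we take $\theta=0$. This is the customary restriction for a location parameter; see \cite{Kie} for its minimax justification.

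\subsection{Generalized Fisher information and best constants}

On $\{F>0\}$, put
\[
S(x)=-\sum_{i=1}^n\frac{g'(x_i)}{g(x_i)},\qquad L=\frac GF .
\]
The generalized Fisher information of \cite{B12} is $I_{\beta,q}[F]=E|LS|^\beta$, and the generalized $q$-Cram\'er--Rao inequality for an equivariant estimator reads
\begin{equation}\label{eq:CR}
\|T\|_\alpha\,I_{\beta,q}[F]^{1/\beta}\ge1 .
\end{equation}
The case $q=1$, in which $I_{\beta,1}[F]^{1/\beta}=\|S\|_\beta$, is the Barankin--Vajda inequality.

\begin{defn}
The best constant $K_n(\alpha,q)$ is the infimum of the left side of \eqref{eq:CR} over all admissible densities $f$ and all equivariant estimators $T$ on $\R^n$.
\end{defn}

For $q>1/(1+\alpha)$, the generalized $q$-Gaussian $f\propto(1-(q-1)|x|^\alpha)_+^{1/(q-1)}$, read as $e^{-|x|^\alpha}$ when $q=1$, gives $K_1(\alpha,q)=1$. The Gaussian density and the sample mean give $K_n(2,1)=1$ for all $n$.

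\subsection{Integration along lines}

By a \emph{line} we mean a set $\{x+t\one:t\in\R\}$. The map $x\mapsto(x_2-x_1,\dots,x_n-x_1,T(x))$ preserves Lebesgue measure. Integrals can therefore be computed line by line, with $T$ as the coordinate. Along a line, $G$ is locally absolutely continuous with derivative $-SG$.

Suppose that both factors in \eqref{eq:CR} are finite. By H\"older's inequality, $SG$ and $TSG$ are integrable. Hence $G$ tends to zero at both ends of almost every line, and integration by parts gives
\begin{equation}\label{eq:ibp}
E_q[S]=0,\qquad E_q[TS]=1,\qquad h(t)=E_q[S\,1_{T>t}],
\end{equation}
where $h$ is a density of $T$ under $G$. The second identity implies \eqref{eq:CR}.

\section{A uniform gap for two or more observations}\label{sec:gap}

\begin{thm}[Uniform gap]\label{th:gap}
Let $\alpha>1$, $q>1/\alpha$ and $(\alpha,q)\neq(2,1)$. Then
\[
1<\inf_{n\ge2}K_n(\alpha,q)\le\sup_{n\ge2}K_n(\alpha,q)<\infty .
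\]
If instead $0<q\le1/\alpha$ and $n\ge2$, then $I_{\beta,q}[F]=\infty$ for every admissible $f$.
\end{thm}

The lower bound is proved by compactness, and we do not obtain a numerical value for the gap. Near equality forces the likelihood to have a $q$-Gaussian shape along most lines. We exchange independent halves of the sample and show that this shape is incompatible with the product structure.

\subsection{Proof of the lower bound}

Call a symmetric array $(z_{ij})_{i\ne j}$ \emph{additive} if $z_{ij}+z_{kl}=z_{ik}+z_{jl}$ for all distinct $i,j,k,l$.

\begin{lem}\label{lem:array}
Let $(z_{ij})$ be a complex array with at least four indices. If $(z_{ij})$ and $(z_{ij}^2)$ are both additive, then the array is constant after deleting one index.
\end{lem}

\begin{proof}
The number $a_i=(z_{ij}+z_{ik}-z_{jk})/2$ does not depend on $j,k$, and $z_{ij}=a_i+a_j$. Additivity of the squares reads $(a_i-a_l)(a_j-a_k)=0$. If $a_i\neq a_l$, all the other $a_j$ thus have a common value $a$. One of $a_i,a_l$ differs from $a$, and the same relation then shows that the other equals $a$.
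\end{proof}

Suppose that, along a sequence of triples $(n,f,T)$ with $n\ge2$, the left side of \eqref{eq:CR} equals $1+\varepsilon$ with $\varepsilon\to0$. We omit the index of the sequence and pass to subsequences freely. After a dilation, $E|T|^\alpha=I_{\beta,q}[F]=1+\varepsilon$. Put
\[
\kappa=1-\frac1q,\qquad \sigma=L^{1/\alpha},\qquad\tau=\frac T\sigma,\qquad v=\sigma S .
\]
Then $L\propto G^\kappa$ and $1+\kappa/\alpha>0$. In this proof, probabilities refer to $G$.

Let $\mathcal Y(t,y)=|t|^\alpha/\alpha+|y|^\beta/\beta-ty\ge0$. By \eqref{eq:ibp},
\[
E_q|\tau|^\alpha=E_q|v|^\beta=1+\varepsilon,\qquad E_q\mathcal Y(\tau,v)=\varepsilon .
\]
The function $\mathcal Y(t,\cdot)$ is convex and vanishes only at $\psi(t)$. So for each $\delta>0$ and each bounded range of $t$, there is a $C$ with
\begin{equation}\label{eq:young}
|y-\psi(t)|\le\delta+C\,\mathcal Y(t,y).
\end{equation}

\paragraph{Step 1: the limit law.}
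We may assume that the law of $\tau$ converges to some $\mu$, with $\int|t|^\alpha\dd\mu\le1$. Let $\chi\in C^1_c(\R)$. The function $\chi(\tau)\sigma G$ vanishes at the ends of each interval on which $G>0$ along a line, because $\sigma G\propto G^{1+\kappa/\alpha}$. Integrating its derivative gives
\[
E_q\Big[\chi'(\tau)\Big(1+\frac\kappa\alpha\tau v\Big)-\Big(1+\frac\kappa\alpha\Big)v\,\chi(\tau)\Big]=0 .
\]
By \eqref{eq:young}, we obtain in the limit the distributional identity
\[
(b\mu)'=-\Big(1+\frac\kappa\alpha\Big)\psi\mu,\qquad b(t)=1+\frac\kappa\alpha|t|^\alpha .
\]
Thus $b\mu$ has an integrable density $\nu$, which is nondecreasing on $(-\infty,0)$, nonincreasing on $(0,\infty)$ and continuous at $0$. It follows that $\nu\ge0$, so $\mu\{b<0\}=0$. An atom of $\mu$ at a zero of $b$ would make $\nu$ jump there. The density $\nu/b$ of $\mu$ would then fail to be integrable on the inner side of that point. Hence $\mu$ has the density $\nu/b$ and is carried by $\{b>0\}$. Since $\nu(0)=\max\nu>0$, it gives positive mass to both half-lines.

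\paragraph{Step 2: the shape of the likelihood.}
Fix $A>1$. Call a point $x$ with $G(x)>0$ \emph{good} if $A^{-1}\le|\tau(x)|\le A$, $b(\tau(x))\ge A^{-1}$, and
\begin{equation}\label{eq:max}
\int_J\mathcal Y(\tau,v)\,G\le\sqrt\varepsilon\int_JG
\end{equation}
for every segment $J$ of its line that contains $x$. The uncentered maximal operator for a measure on the real line has weak $(1,1)$ constant at most $2$. Hence \eqref{eq:max} fails with probability at most $2\sqrt\varepsilon$. By step 1, the limiting probability of not being good tends to zero as $A\to\infty$.

Put $\ell_x(t)=\ln G(x+t\one)-\ln G(x)$. We claim that, if the points $x$ are good and $\tau(x)\to\tau_0$, then
\begin{equation}\label{eq:shape}
\ell_x(\sigma(x)u)\longrightarrow\frac1\kappa\ln\Big(1+\frac\kappa\alpha\big(|\tau_0|^\alpha-|\tau_0+u|^\alpha\big)\Big),
\end{equation}
uniformly on each compact interval $J\ni0$ on which the argument of the logarithm is positive. Here and below, expressions in $\kappa$ are extended to $\kappa=0$ by continuity.

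To see this, write $\ell(u)=\ell_x(\sigma(x)u)$, $\lambda=(e^{\kappa\ell}-1)/\kappa$ and $y=x+\sigma(x)u\one$. We have $\tau(x)+u=e^{\kappa\ell/\alpha}\tau(y)$ and $-\lambda'(u)=e^{\kappa\ell/\beta}v(y)$, so
\[
\mathcal Y\big(\tau(x)+u,-\lambda'(u)\big)=e^{\kappa\ell(u)}\,\mathcal Y(\tau(y),v(y)).
\]
Choose $C_0$ larger than the maximum modulus on $J$ of the limit in \eqref{eq:shape}. Let $J'$ be the largest subinterval of $J$ containing $0$ on which $|\ell|\le C_0$. By \eqref{eq:max}, the integral of the last display over $J'$ is $O(\sqrt\varepsilon)$. By \eqref{eq:young}, $\int_{J'}|\lambda'(u)+\psi(\tau_0+u)|\dd u\to0$. This gives \eqref{eq:shape} uniformly on $J'$. Eventually $|\ell|<C_0$ on $J'$, which forces $J'=J$ and proves the claim.

\paragraph{Step 3: exchanging half-samples.}
Fix $N\ge8$. Draw blocks $Y_1,\dots,Y_N$ of $\lfloor n/2\rfloor$ observations and a block $Y_0$ of $n-2\lfloor n/2\rfloor$ observations, all independent with density $g$. For $1\le i<j\le N$, let $x_{ij}=(Y_i,Y_j,Y_0)$. Denote the corresponding quantities by $T_{ij}$, $\sigma_{ij}$ and $\ell_{ij}$, extended symmetrically in $i,j$. Since $F$ and $G$ are products, $\ell_{ij}(t)$ is additive for each $t$, and $\sigma_{ij}=\sigma_i\sigma_j$ for some positive numbers $\sigma_i$.

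We claim that, far enough along the sequence, \emph{whenever all the $x_{ij}$ are good, the $T_{ij}$ have a common sign after deleting at most four indices.} Otherwise, choose an offending configuration at each stage of a subsequence. Relabel so that $\sigma_1\le\dots\le\sigma_N$, and assume that all the $\tau(x_{ij})$ converge.

The ratio $\sigma_{N-1}/\sigma_2$ is bounded. Indeed, if it tended to infinity, $\sigma_{12}$ would be negligible compared with $\sigma_{1,N-1}$, $\sigma_{2,N}$ and $\sigma_{N-1,N}$. Evaluate $\ell_{12}+\ell_{N-1,N}=\ell_{1,N-1}+\ell_{2,N}$ at $t=\sigma_{12}u$. By \eqref{eq:shape}, the last three terms tend to zero. The limit \eqref{eq:shape} for $x_{12}$ would then vanish near $u=0$, which is false.

Delete the indices $1$ and $N$, measure $t$, $T_{ij}$ and $\sigma_{ij}$ in units of $\sigma_2^2$, and pass to the limit. We obtain numbers $\sigma_{ij}>0$ and $T_{ij}\ne0$, with $b(T_{ij}/\sigma_{ij})>0$, such that
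\[
\ell_{ij}(t)=\frac1\kappa\ln\Big(1+\frac{\kappa}{\alpha\sigma_{ij}^\alpha}\big(|T_{ij}|^\alpha-|T_{ij}+t|^\alpha\big)\Big)
\]
is additive for $t$ near $0$. If $\kappa=0$, it is additive for all real $t$. There are three cases.

If $\kappa=0$, then $\alpha\ne2$ and $\sigma_{ij}=1$. As $t\to+\infty$, the coefficients of $t^{\alpha-1}$ and $t^{\alpha-2}$ show that $T_{ij}$ and $T_{ij}^2$ are additive.

If $\kappa\ne0$ and $\alpha\neq2$, then near $t=0$ we have $e^{\kappa\ell_{ij}(t)}=c_{ij}\big((t+T_{ij})^\alpha+h_{ij}\big)$. Here $c_{ij}\ne0$ and $h_{ij}$ are complex constants, and the power is the principal branch on the closed upper half-plane. The product identities between these functions extend to that half-plane. As $t\to i\infty$,
\[
\ln\frac{(t+T_{ij})^\alpha+h_{ij}}{t^\alpha}=\frac{\alpha T_{ij}}t-\frac{\alpha T_{ij}^2}{2t^2}+\frac{h_{ij}}{t^\alpha}+o(|t|^{-2}).
\]
The exponents $1,2,\alpha$ are distinct, so again $T_{ij}$ and $T_{ij}^2$ are additive.

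If $\kappa\neq0$ and $\alpha=2$, then $e^{\kappa\ell_{ij}}$ is a quadratic polynomial with roots
\[
z_{ij}^\pm=-T_{ij}\pm\sigma_{ij}\sqrt{2b(T_{ij}/\sigma_{ij})/\kappa}.
\]
These roots are real and of opposite signs if $\kappa>0$, and lie in opposite open half-planes if $\kappa<0$. Unique factorization gives $\{z^+_{ij},z^+_{kl}\}=\{z^+_{ik},z^+_{jl}\}$ as multisets, and likewise for $z^-$. Each of the two arrays thus satisfies the hypothesis of Lemma \ref{lem:array}, and $T_{ij}=-(z_{ij}^++z_{ij}^-)/2$.

In every case, Lemma \ref{lem:array} makes $T_{ij}$ a nonzero constant after deleting at most two more indices. This proves the claim.

\paragraph{Step 4: the contradiction.}
Average the claim over all choices of two disjoint pairs of indices. This gives, far enough along the sequence,
\[
P(\sign T_{12}\ne\sign T_{34})\le\frac{16}N+\binom N2P(x\text{ is not good}).
\]
Take the upper limit, let $A\to\infty$, and then let $N\to\infty$. The left side must tend to zero.

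By \eqref{eq:young} and step 1, $\sign T=\sign S$ with probability tending to one. So, with probability tending to one, the sign of $S$ is unchanged when all observations are resampled ($n$ even), or all but the last ($n$ odd). Since $S$ is a symmetric function, in the odd case we may next resample all but the first. In both cases, two independent copies of $S$ have the same sign with probability tending to one. This is impossible, because $\mu$ charges both half-lines. \qed

\subsection{Proof of the remaining assertions}

Put $s=1+\beta(q-1)$, so that $s>0$ exactly when $q>1/\alpha$.

Suppose first that $s>0$. Fix $a>\beta/s$ and take $f\propto p$, where $p(x)=\min\{1,(n-|x|)_+\}^a$. For every $r>0$, the integral $Z_r=\int p^r$ lies in $[2n-2,2n]$. We have
\[
I_{\beta,q}[F]=q^\beta\Big(\frac{Z_1^{\beta-1}Z_s}{Z_q^\beta}\Big)^n\,E\Big|\sum_{i=1}^n\zeta_i\Big|^\beta,
\]
where the $\zeta_i$ are independent copies of $p'/p$ under the density $p^s/Z_s$. The $n$th power is at most $(1-1/n)^{-n\beta}\le4^\beta$. Moreover, $P(\zeta_i\ne0)\le1/(n-1)$ and $E|\zeta_i|^\beta=O(1/n)$. If $m$ counts the nonzero terms, then
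\[
E\Big|\sum\zeta_i\Big|^\beta\le E\Big[m^{\beta-1}\sum|\zeta_i|^\beta\Big]=O(1).
\]
Take $T=(\max x_i+\min x_i)/2$. Under $F$, each of $n-\max x_i$ and $n+\min x_i$ exceeds $2+t$ with probability at most $e^{-t/2}$. Thus $\|T\|_\alpha=O(1)$, and $K_n(\alpha,q)$ is bounded.

Suppose now that $s\le0$, $n\ge2$ and $I_{\beta,q}[F]<\infty$. Then $SG$ is integrable, so by Fubini's theorem $g'$ is integrable and $f$ is bounded. The information is a multiple of $\int_{F>0}F^s|S|^\beta$, so $\int_{F>0}|S|^\beta<\infty$. Hence
\[
\int_{g>0}|g'/g+c|^\beta\dd x<\infty
\]
for almost every value $c$ of $\sum_{i\ge2}g'(x_i)/g(x_i)$. This prevents $g$ from reaching zero at a finite point. The domain of integration is therefore $\R$, and only one value of $c$ is possible. So $g'/g$ is constant, which is impossible for a density. \qed

\section{The sharp constant in the Barankin--Vajda inequality}\label{sec:sharp}

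We now take $q=1$. Let $Z$ be a standard Gaussian variable with distribution function $\Phi$, and let
\[
\gamma_p=\|Z\|_p=\Big(\frac{2^{p/2}}{\sqrt\pi}\,\Gamma\Big(\frac{p+1}2\Big)\Big)^{1/p}.
\]

\begin{thm}[Sharp large-sample constant]\label{th:sharp}
Let $1<\alpha\le2$ and $n\ge1$, and let $\mathcal N$ be a Poisson variable with mean $n$. Then
\begin{equation}\label{eq:sharp}
\frac{E\min\{1,\mathcal N/n\}}{\|\max\{1,\mathcal N/n\}\|_\beta}\;\gamma_\alpha\gamma_\beta\ \le\ K_n(\alpha,1)\ \le\ \gamma_\alpha\gamma_\beta .
\end{equation}
In particular, for fixed $\alpha$, $K_n(\alpha,1)=\gamma_\alpha\gamma_\beta-O(n^{-1/2})$.
\end{thm}

The limit is about $1.057$ for $\alpha=3/2$ and $1.145$ for $\alpha=4/3$. It is equivalent to $\sqrt{2\beta/(\pi e)}$ as $\alpha\to1$, so the improvement over \eqref{eq:CR} can be arbitrarily large.

\subsection{Reduction to infinitely divisible laws}

Let $\xi$ be the odd function with derivative
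\[
\xi'(z)=\gamma_\alpha^{-\alpha}\,e^{z^2/2}\int_{|z|}^\infty y^{\alpha-1}e^{-y^2/2}\dd y .
\]
For $\alpha\le2$, this derivative is positive and bounded. It satisfies
\begin{equation}\label{eq:xi}
E[\psi(Z)1_{Z>z}]=\gamma_\alpha^\alpha\,\xi'(z)\Phi'(z),\qquad E\xi'(Z)=E[Z\xi(Z)]=1 .
\end{equation}
Theorem \ref{th:sharp} will follow from the next inequality, which is an equality for $U=Z$.

\begin{prop}[Gaussian extremality]\label{pr:id}
Let $1<\alpha\le2$, and let $U$ be a centered infinitely divisible variable with $E|U|^\beta<\infty$. Whatever the joint law of $U$ and $Z$,
\[
E[\xi(Z)U]\le\|U\|_\beta/\gamma_\beta .
\]
\end{prop}

\begin{proof}[Proof of Theorem \ref{th:sharp}]
The Gaussian density and the sample mean give the upper bound. For the lower bound, assume that $\|T\|_\alpha$ and $\|S\|_\beta$ are finite. Let $H$ be the distribution function of $T$, and realize $Z$ as $\Phi^{-1}(H(T))$. By \eqref{eq:ibp} and \eqref{eq:xi},
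\begin{align*}
E[\xi(Z)S]&=\int\xi'(z)\,E[S1_{Z>z}]\dd z=E\Big[\xi'(Z)\frac{h(T)}{\Phi'(Z)}\Big],\\
E[\psi(Z)T]&=\int E[\psi(Z)1_{T>t}]\dd t\ge\gamma_\alpha^\alpha\,E\Big[\xi'(Z)\frac{\Phi'(Z)}{h(T)}\Big].
\end{align*}
By the Cauchy--Schwarz inequality, the product of these two quantities is at least $\gamma_\alpha^\alpha$. Since $E[\psi(Z)T]\le\gamma_\alpha^{\alpha-1}\|T\|_\alpha$, we get
\begin{equation}\label{eq:red}
\|T\|_\alpha\,E[\xi(Z)S]\ge\gamma_\alpha .
\end{equation}

Extend the $n$ terms of $S$ to an infinite independent and identically distributed sequence, and permute its first $n$ terms at random. Let $U$ be the sum of the first $\mathcal N$ terms, with $\mathcal N$ independent of the rest. Then $U$ is a centered compound Poisson variable, and
\[
E[\xi(Z)U]=E\min\{1,\mathcal N/n\}\;E[\xi(Z)S].
\]
A sum of $k$ terms has $L^\beta$ norm at most $\max\{1,k/n\}\|S\|_\beta$. This follows from Jensen's inequality if $k\le n$, and by averaging over subsets of size $n$ if $k>n$. Hence $\|U\|_\beta\le\|\max\{1,\mathcal N/n\}\|_\beta\|S\|_\beta$. Proposition \ref{pr:id} and \eqref{eq:red} now give \eqref{eq:sharp}. The rate follows from $\|\mathcal N/n-1\|_\beta=O(n^{-1/2})$.
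\end{proof}

\subsection{Two estimates on characteristic functions}

Let $U$ be centered and infinitely divisible, with variance one and characteristic function $\varphi$. By Kolmogorov's representation,
\[
\ln\varphi(\omega)=E\big[(e^{i\omega X}-1-i\omega X)/X^2\big]
\]
for some real variable $X$. We assume that $X$ is bounded. Integrals in $\omega$ are over $(0,\infty)$ unless otherwise indicated. Put
\[
\varphi_0(\omega)=e^{-\omega^2/2},\qquad\Delta=\varphi-\varphi_0,\qquad D=\int\frac{|\Delta|^2}{\omega^2}\dd\omega .
\]
If $U$ is symmetric, then $\Delta\ge0$. The next lemma replaces this fact in general.

\begin{lem}\label{lem:F}
\emph{(a)} $\Re\Delta\ge0$ on $[0,\sqrt2]$.

\emph{(b)} Given a nonzero weight $w\ge0$, put
\[
m(\omega)=\frac{\omega^3}{\varphi_0(\omega)}\int_\omega^\infty\varphi_0w .
\]
Suppose that $m\le\bar m$, that $\bar m/\varphi_0$ is nondecreasing, and that $\int m\bar m<\infty$. Then
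\[
\int w\,\Re\Delta\ge-\frac38RD,\qquad\text{where}\quad R=\frac{\int m\bar m}{\int m\varphi_0},\qquad\int m\varphi_0=\frac14\int\omega^4\varphi_0w .
\]
\end{lem}

\begin{proof}
Write $\varphi=\varphi_0e^{Q+iB}$ with $Q(0)=B(0)=0$. Then
\[
(Q+iB)'=\omega k(\omega),\qquad k(\omega)=E\Big[1-\frac{e^{i\omega X}-1}{i\omega X}\Big].
\]
For $y\ge0$ we have $y(2+\cos y)\ge3\sin y$, because $y-3\sin y/(2+\cos y)$ has derivative $(1-\cos y)^2/(2+\cos y)^2$. This has two consequences. First, $(y-\sin y)/y^3$ is nonincreasing, so the bounded function $d(\omega)=\Re k(\omega)/\omega^2$ is nonincreasing. Second, by integration, $y^2+y\sin y-4+4\cos y\ge0$, which says that $|1-(e^{iy}-1)/(iy)|^2\le\frac32(1-\sin y/y)$. Therefore
\begin{equation}\label{eq:k}
|k|^2\le\tfrac32\Re k=\tfrac32\omega^2d .
\end{equation}

(a) Since $|\operatorname{Im}k|\le1$, we have $|B|\le\omega^2/2$. The Cauchy--Schwarz inequality and \eqref{eq:k} give $B^2\le\frac34\omega^2Q$. For $\omega^2\le2$, it follows that $|B|\le1$ and $Q\ge\frac23B^2$. On $[-1,1]$ we have $-\ln\cos B\le B^2\ln(1/\cos1)\le\frac23B^2$. Hence $e^Q\cos B\ge1$.

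(b) We have $(\Delta/\varphi_0)'=\omega k\varphi/\varphi_0$. Using Fubini's theorem, then $\varphi=\varphi_0+\Delta$ and \eqref{eq:k},
\[
\int w\,\Re\Delta=\int\Re(\varphi k)\,\frac m{\omega^2}\ \ge\ \int d\,m\varphi_0-\Big(\frac32D\int d\,m^2\Big)^{1/2}.
\]
The same estimate gives the absolute convergence needed for Fubini's theorem. The functions $d$ and $\bar m/\varphi_0$ are monotone in opposite directions. Chebyshev's integral inequality for the measure $m\varphi_0\dd\omega$ thus gives $\int d\,m^2\le\int d\,m\bar m\le R\int d\,m\varphi_0$. Finally, $y-\sqrt{3RDy/2}\ge-3RD/8$ for all $y\geq0$.
\end{proof}

\subsection{Proof of Proposition \ref{pr:id}}

For $\alpha=2$ we have $\xi(z)=z$, and the result is the Cauchy--Schwarz inequality. Let $1<\alpha<2$.

Removing the compensated large jumps of $U$ removes an independent centered variable, which tends to zero in $L^2$ as the cutoff grows. By Jensen's inequality, this does not increase $\|U\|_\beta$. After this truncation and a scaling, we may assume that $U$ is as in the previous subsection. Put
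\[
\rho=E[\xi(Z)U],\qquad r=\|U\|_\beta/\gamma_\beta .
\]
We show that $\rho\le1-0.24D\le r$ if $2<\beta<4$, and that $\rho\le1\le r$ if $\beta\ge4$.

\paragraph{Step 1: the upper bound on $\rho$.}
Let $H_U$ be the distribution function of $U$, and let $\Lambda(p)=\int_p^1\xi(\Phi^{-1}(y))\dd y$. Since $\xi$ is increasing,
\[
\rho=\int_\R E[\xi(Z)1_{U>u}]\dd u\le\int_\R\Lambda(H_U(u))\dd u,\qquad\text{while}\quad\int_\R\Lambda(\Phi(u))\dd u=1 .
\]
By Jensen's inequality,
\[
\xi'(z)=\gamma_\alpha^{-\alpha}\int_0^\infty(z^2+2y)^{\alpha/2-1}e^{-y}\dd y\ge\gamma_\alpha^{-\alpha}(z^2+2)^{\alpha/2-1}\ge\frac{\sqrt\pi\,e^{-z^2/2}}{2\Gamma(\frac{\alpha+1}2)} .
\]
As $-\Lambda''(\Phi(z))=\xi'(z)/\Phi'(z)$, this gives $-\Lambda''\ge\pi/(\sqrt2\,\Gamma(\frac{\alpha+1}2))$. Plancherel's identity gives $\int_\R(H_U-\Phi)^2=D/\pi$. Expanding $\Lambda$ about $\Phi(u)$, and taking $W(u)=\int_0^u\xi$, we obtain
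\begin{equation}\label{eq:gain}
\rho\le1+EW(U)-EW(Z)-\frac D{2\sqrt2\,\Gamma(\frac{\alpha+1}2)} .
\end{equation}

Next, $W(u)=\int(1-\cos\omega u)\,w(\omega)\dd\omega$, where
\[
w(\omega)=\frac{c}{\omega^2\varphi_0(\omega)}\int_\omega^\infty\varphi_0(y)y^{-\alpha}\dd y,\qquad c=\frac{2^{\alpha/2}}{\Gamma(1-\alpha/2)} .
\]
To check this, let $V(z)=\int\cos(\omega z)\,\omega^2w\dd\omega$. Integration by parts gives $zV-V'=c\int\omega^{-\alpha}\sin\omega z\dd\omega$, a multiple of $\psi(z)$. By \eqref{eq:xi}, $\xi'$ solves the same equation up to a factor. Bounded solutions are unique, and $EV(Z)=c\int y^{1-\alpha}\varphi_0(y)\dd y=1$. Thus $V=\xi'$.

It follows that $EW(U)-EW(Z)=-\int w\,\Re\Delta$. For this weight,
\[
m(\omega)=c\,\omega^{3-\alpha}\int_1^\infty(y-1)y^{-\alpha-1}e^{-\omega^2(y^2-1)/2}\dd y .
\]
Substitute $u=(y^2-1)/2$, and use $(y-1)y^{-3}\le4/27$ and $y^{1-\alpha}\le(2u)^{(1-\alpha)/2}$. This gives the constant majorant
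\[
m\le\bar m=\frac{4\sqrt2}{27}\,\frac{\Gamma(3/2-\alpha/2)}{\Gamma(1-\alpha/2)} .
\]
Integrating first in $\omega$ and then replacing $y$ by $1/y$, we find
\[
R=12\,\bar m\,j(\alpha),\qquad j(\alpha)=\int_0^1y^2(1-y)(1-y^2)^{\alpha/2-2}\dd y .
\]
Both $\bar m$ and $j$ decrease with $\alpha$. Also $j$ is convex, with $j(1)=2-\pi/2$ and $j(2)=\ln2-1/2$. We therefore have the following bounds.
\[
\begin{array}{c|cccc}
&\bar m&j(\alpha)&\frac38R&\big(2\sqrt2\,\Gamma(\frac{\alpha+1}2)\big)^{-1}\\[2pt]\hline
1<\alpha<2&\le0.119&\le0.430&\le0.24&\ge0.35\\
4/3\le\alpha<2&\le0.0883&\le0.351&\le0.14&\ge0.38
\end{array}
\]
Lemma \ref{lem:F}(b) and \eqref{eq:gain} give $\rho\le1$ in all cases, and $\rho\le1-0.24D$ when $\beta\le4$.

\paragraph{Step 2: the lower bound on $r$ for $2<\beta<4$.}
By homogeneity, $|u|^\beta$ is a multiple of $\int(\cos\omega u-1+\omega^2u^2/2)\,\omega^{-\beta-1}\dd\omega$. Evaluating the constant at $u=Z$, we get
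\[
r^\beta-1=\beta\int w\,\Re\Delta,\qquad w(\omega)=\frac{c}{\omega^4}\Big(\frac\omega{\sqrt2}\Big)^{3-\beta},\qquad c=\frac{(\beta-2)(4-\beta)}{\sqrt2\,\Gamma(3-\beta/2)}<0.8,
\]
where we used $\Gamma>0.885$. Lemma \ref{lem:F}(a) gives the preliminary bound
\begin{equation}\label{eq:apriori}
1-r^\beta\le\beta(1+e^{-1})\int_{\sqrt2}^\infty w=(1+e^{-1})\,2^{-3/2}c<0.39 .
\end{equation}
We now apply Lemma \ref{lem:F}(b) with $R\le1/2$. We use the estimate
\[
\int_\omega^\infty\varphi_0(y)y^{-p-1}\dd y\le\frac{\varphi_0(\omega)\,\omega^{-p}}{\omega^2+p}\qquad(p>0),
\]
which follows by differentiating $\varphi_0(y)y^{-p}$.

If $3<\beta<4$, part (a) allows us to replace $w$ by $\min\{w,c\omega^{-4}\}$, since this changes $w$ only on $(0,\sqrt2)$. We can then take $\bar m=c/(\omega^2+3)$. We have $\int m\varphi_0\ge\frac c4\int_0^{\sqrt2}\varphi_0\ge c/4$, so $R\le\pi c/(3\sqrt3)<1/2$.

If $\beta=2+\eta$ with $0<\eta\le1$, take $\bar m=c(\omega/\sqrt2)^{3-\beta}/(\omega^2+\beta)$. Here $\int m\varphi_0=\eta/4$, and $\int m\bar m\le\int\bar m^2$ gives
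\[
R\le\frac{4\eta\,\iota(\eta)}{\Gamma(1-\eta/2)^2},\qquad\iota(\eta)=2^\eta\int\frac{\omega^{2-2\eta}}{(\omega^2+2+\eta)^2}\dd\omega .
\]
The function $\iota$ is log-convex, and
\[
\iota(0)=\frac\pi{4\sqrt2},\qquad\iota(1/2)=\frac{\sqrt2}5,\qquad\iota(1)=\frac\pi{6\sqrt3}.
\]
For $\eta\le1/2$, this gives $\iota(\eta)\le0.556\,e^{-1.34\eta}$. The tangent to $\ln\Gamma$ at $1$ gives $\Gamma(1-\eta/2)^2\ge e^{0.57\eta}$. Hence $R\le2.23\,\eta e^{-1.9\eta}<0.44$. For $\eta\ge1/2$, we have $\iota(\eta)\le0.303$ and
\[
\frac\eta{\Gamma(1-\eta/2)^2}=\frac{\eta(1-\eta/2)^2}{\Gamma(2-\eta/2)^2}\le\frac{8/27}{0.885^2},
\]
so $R<0.46$.

In all cases $1-r^\beta\le3\beta D/16$. If $r<1$, then \eqref{eq:apriori} and $-\ln(0.61)/0.39<1.27$ give
\[
1-r\le-\frac1\beta\ln r^\beta\le\frac{1.27}\beta(1-r^\beta)\le0.24D .
\]
Thus $r\ge1-0.24D$.

\paragraph{Step 3: the lower bound on $r$ for $\beta\ge4$.}
We have $EU^4=3+EX^2$, which settles $\beta=4$. For $4<\beta<6$, the function $|u|^\beta$ is a positive multiple of $\int(1-\omega^2u^2/2+\omega^4u^4/24-\cos\omega u)\,\omega^{-\beta-1}\dd\omega$. So $r^\beta-1$ is a positive multiple of
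\[
\int\Big(\frac{\omega^4EX^2}{24}-\Re\Delta\Big)\omega^{-\beta-1}\dd\omega .
\]
The integrand is nonnegative, because $\Re\Delta\le\varphi_0(e^Q-1)\le|\varphi|Q\le Q\le\omega^4EX^2/24$.

For $\beta\ge6$, we use a variational formula of Pinelis \cite[Lemma 2.5]{Pin}. Let $X_0,X_1$ be bounded. Let $U_t$ be the infinitely divisible variable whose $X$ has the law of $X_0$ with probability $1-t$, and that of $X_1$ with probability $t$. If $p$ is a linear combination of $u_+^a$ and $u_-^a$ with $a>2$, then
\[
\frac{\mathrm d}{\mathrm dt}Ep(U_t)=\int_0^1(1-y)\,E\big[p''(U_t+yX_1)-p''(U_t+yX_0)\big]\dd y,
\]
where $X_0,X_1$ are independent of $U_t$.

Take $p(u)=|u|^\beta$, and assume by reflection that $x_*=EX\ge0$. Since $p''$ is convex, the formula shows that replacing $X$ by $x_*$ does not increase $Ep(U)$. Now take $X_0=0$ and $X_1=x_*$, so that $U_0$ is standard Gaussian. By convexity again, the derivative of $Ep(U_t)$ is at least $\frac{x_*}6Ep'''(U_t)$. The same formula applies to $p'''$, whose second derivative is increasing. It gives $Ep'''(U_t)\ge Ep'''(Z)=0$. Hence $Ep(U)\ge Ep(Z)$, that is, $r\ge1$. \qed

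\subsection{Connections with earlier results}

Exact attainment of the classical bound is characterized in \cite{Wij,MPW}, and equality cases for deformed families are studied in \cite{B12,DK}. The multidimensional inequality of \cite{B13a} is saturated by generalized $q$-Gaussians on $\R^n$, with a vector location parameter. The generalized information of a product is bounded from above in \cite{B13b}. None of these works gives a gap for independent observations of a scalar parameter.

Ostrovsky and Sirota \cite{OS} combine the Barankin--Vajda inequality with Rosenthal's inequality. Chen and \"Ozg\"ur \cite{CO} bound $L^\alpha$ risks through the classical Fisher information, and Young \cite{You} gives a Bayesian bound that uses the $\beta$th moment of the score. These bounds apply equally to a single observation, and they do not raise the constant in \eqref{eq:CR}.

For a fixed regular density, the value $\gamma_\alpha\gamma_\beta$ is the one predicted by H\'ajek's asymptotic theory \cite{Haj}. The content of Theorem \ref{th:sharp} is its uniformity in $f$. When $f$ varies with $n$, the score need not be close to Gaussian.

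Klebanov, Kakosyan and Volchenkova \cite{KKV} compare moments of \emph{symmetric} infinitely divisible laws with Gaussian moments, using $\varphi\ge\varphi_0$. Their conclusion can fail without symmetry: a centered Poisson variable of parameter $1/2$ has a larger first absolute moment than the Gaussian of equal variance. The negative term in \eqref{eq:gain} is what pays for the asymmetry here. The differential equation behind Lemma \ref{lem:F} is the Fourier form of the Stein identity for infinitely divisible laws; see \cite{AH}.

\section{Further remarks}\label{sec:rem}

\subsection{Moments of order larger than two}

We have not determined the limit of $K_n(\alpha,1)$ for $\alpha>2$. The Gaussian density does, however, give the right order of magnitude:
\begin{equation}\label{eq:order}
\frac{\sqrt\alpha}{200}\le K_n(\alpha,1)\le\gamma_\alpha\gamma_\beta\le\sqrt\alpha\qquad(n\ge\alpha\ge2).
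\end{equation}
For the lower bound, normalize so that $\|S\|_\beta=1$, and put $A(t)=\int\sqrt{f(x)f(x-t)}\dd x$. Since $\int|F(x-\one)-F(x)|\dd x\le E|S|\le1$, we have $A(1)^n\ge1/2$. Let $k=\lfloor\sqrt\alpha\rfloor$. The triangle inequality for the Hellinger distance gives $1-A(k)\le k^2\ln2/n$, and hence $A(k)^{2n}\ge e^{-3k^2}$. By equivariance,
\[
P(|T|\ge k/2)\ge\int\min\{F(x),F(x-k\one)\}\dd x\ge\tfrac12A(k)^{2n}.
\]
Thus $\|T\|_\alpha\ge ke^{-3}/4\ge\sqrt\alpha/200$.

\subsection{A fixed density}

The upper bound in Theorem \ref{th:gap} uses densities that become nearly uniform as $n$ grows. For $q\ne1$, a fixed density behaves differently. Let $q>1/\alpha$, $q\neq1$, and let $f$ be admissible and absolutely continuous with $f'$ integrable. This covers the generalized $q$-Gaussians. With $s=1+\beta(q-1)$,
\[
I_{\beta,q}[F]\ge q^\beta\,\frac{M_s[f]^{n-1}}{M_q[f]^{n\beta}}\,\inf_{c\in\R}\int f^s\,|f'/f-c|^\beta\dd x .
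\]
The infimum is positive, and $M_s[f]>M_q[f]^\beta$ by Jensen's inequality. On the other hand, integration along lines shows that an equivariant estimator has a density bounded by $n\int|f'|$. Its $L^\alpha$ error is thus at least of order $1/n$. So the left side of \eqref{eq:CR} grows at least exponentially in $n$, even for the densities that give equality when $n=1$.

\section{Conclusions}

For equivariant estimation of a location parameter with $q>1/\alpha$, the constant one in the generalized $q$-Cram\'er--Rao inequality remains optimal for some $n\ge2$ only in the classical case $(\alpha,q)=(2,1)$. In all other cases it can be raised by a fixed amount, and the best constant stays bounded as the sample grows. For $q=1$ and $1<\alpha\le2$, the best constant converges to $\gamma_\alpha\gamma_\beta$. In this range the generalized Gaussian is extremal for one observation, while the ordinary Gaussian is asymptotically extremal for many.

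It remains to decide whether the same limit holds for $\alpha>2$, where we have Theorem \ref{th:gap} and \eqref{eq:order}. It also remains to find the large-sample constant for $q\ne1$, and a numerical value for the gap at $n=2$.

\end{document}
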